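# A short proof of the NOVELIST convergence rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the operator-norm rate that Huang and Fryzlewicz stated for the NOVELIST covariance estimator. The setting is theirs: independent observations, uniformly sub-Gaussian coordinates, row-wise $\ell_q$ sparsity, and a threshold equal to a large multiple of $\sqrt{\log p/n}$. The proof consists of one scalar inequality, valid for every sample, and one exponential moment. It invokes no concentration theorem, and it covers bounded and growing dimension together. When the eigenvalues of the covariance matrix are bounded away from zero, the inverse estimator has the same rate provided that this rate tends to zero. The original statement omits this proviso, and we show that it is false without any such restriction.

## INTRODUCTION

### The problem

- NOVELIST averages the sample covariance matrix with a thresholded copy of itself. Its main guarantee is Proposition 1 of the poster of Huang and Fryzlewicz [5], which is stated there without proof. Their journal paper (2019) also develops a version for correlation matrices, which is not treated here.
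- The guarantee is used both for $p\to\infty$ and, in Corollary 1 of [5], for fixed $p$. A complete proof has to cover both.

### Existing proofs

- Bounds in probability
  - The thresholding rate is due to Bickel and Levina (2008) for hard thresholding and to Rothman, Levina and Zhu (2009) for general rules. The NOVELIST rate follows by treating the sample part separately and adding.
  - The shortest treatment we know is that of Wainwright (2019, Theorem 6.27). A concentration inequality gives an event on which all sample entries are accurate. On that event, each row is split into large entries, which are counted, and small entries, which are summed.
  - At the threshold used here, the bound on the failure probability is a negative power of $p$. Bounded $p$ therefore needs a further argument.
- Bounds in expectation
  - Cai and Zhou (2012) compare each entry's error with the smaller of the true entry and the threshold. They then estimate separately the entries for which this comparison fails.
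  - Al-Ghattas, Chen, Sanz-Alonso and Waniorek (2023) obtain moment bounds for Gaussian fields, using empirical process theory.
- The present proof
  - We borrow the comparison of Cai and Zhou, but add a remainder that makes it true for every sample. There is then no row to split and no exceptional entry to estimate.
  - The remainder is controlled by expanding an exponential at scale $\sqrt{\log p/n}$, a device used by Cai, Liu and Luo (2011). Bounding a maximum by a sum of exponentials, and the perturbation argument for the inverse, are standard.

## METHODS

### The estimator

- We observe $n$ independent copies of a centred vector $\boldsymbol X=(X_1,\dots,X_p)^T$ with law $F$ and covariance $\Sigma=\{\sigma_{ij}\}$. Let $\hat\Sigma_{sam}=\{s_{ij}\}$, where $s_{ij}$ is the sample average of $X_iX_j$. For $\delta\in[0,1]$ and $\lambda>0$, the estimator is

$$\hat\Sigma^N=(1-\delta)\hat\Sigma_{sam}+\delta\,T(\hat\Sigma_{sam},\lambda).\tag{1}$$

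- The measurable rule $T(z)=T(z,\lambda)$ acts entrywise and satisfies

$$T(z)=0\ \text{ if }|z|<\lambda,\qquad |T(z)-z|\le\lambda\ \text{ for all }z.\tag{2}$$

  This includes soft thresholding, hard thresholding and every generalized rule of Rothman, Levina and Zhu (2009).

### Assumptions and notation

- **Tails.** For fixed constants $\gamma>0$ and $K\ge1$,

$$\max_j E\exp(\gamma X_j^2)\le K.\tag{3}$$

  This is the tail condition of [5], read uniformly in $j$ and $p$. Example 2 shows that it must be read in this way.

- **Sparsity.** Fix $0\le q<1$ and a positive function $c_0(p)$. With the convention $0^0=0$, the class $\mathcal U_\tau(q,c_0(p),M)$ of Bickel and Levina (2008) consists of the covariance matrices satisfying

$$\sigma_{ii}\le M,\qquad \sum_{j=1}^p|\sigma_{ij}|^q\le c_0(p)\quad\text{for all }i.\tag{4}$$

  The subclass $\mathcal U_\tau(q,c_0(p),M,\varepsilon_0)$ also requires $\lambda_{min}(\Sigma)\ge\varepsilon_0>0$.

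- **Rate.** Both $p\ge2$ and $\delta$ may depend on $n$. Write

$$u=\sqrt{\frac{\log p}{n}},\qquad \rho=(1-\delta)\,p\,u+\delta\,c_0(p)\,u^{1-q}.$$

  The two summands of $\rho$ are the terms (A) and (B) of [5], so the bound stated there is $O_p(\rho)$.

- The norm $\|\cdot\|$ is the operator norm. "Uniformly" refers to all $F$ satisfying (3) with $\Sigma$ in the stated class. If $\hat\Sigma^N$ is singular, the error of its inverse is taken to be $+\infty$.

## CONSISTENCY AND PROPERTIES

### Consistency

**Proposition 1.** *Assume (2), (3) and $\log p\le n$. Let $\lambda=M'u$ for a fixed $M'\ge2(K+3)/\gamma$.*

*(a) Uniformly on $\mathcal U_\tau(q,c_0(p),M)$,*

$$\|\hat\Sigma^N-\Sigma\|=O_p\Big((1-\delta)p\sqrt{\tfrac{\log p}{n}}\Big)+O_p\Big(\delta c_0(p)\big(\tfrac{\log p}{n}\big)^{(1-q)/2}\Big).$$

*(b) If $\rho\to0$, the same bound holds for $\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|$, uniformly on $\mathcal U_\tau(q,c_0(p),M,\varepsilon_0)$.*

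The assumption $\lambda=o(1)$ of [5] implies $\log p\le n$ for large $n$.

**Proof.** Put $D=\max_{i,j}|s_{ij}-\sigma_{ij}|$ and $r=(D-\lambda/2)_+$.

*Step 1: an inequality for every sample.* Fix an entry and drop its indices. Since $|s-\sigma|\le\lambda/2+r$, condition (2) gives

$$|T(s)-\sigma|\le 3\lambda/2+r.$$

If $T(s)=0$, the left side equals $|\sigma|$. Otherwise $\lambda\le|s|\le|\sigma|+\lambda/2+r$, so the right side is at most $3|\sigma|+4r$. In both cases,

$$|T(s)-\sigma|\le3\min(|\sigma|,\lambda)+4r\le3|\sigma|^q\lambda^{1-q}+4r.$$

The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence, by (1) and (4),

$$\|\hat\Sigma^N-\Sigma\|\le\tfrac12(1-\delta)p\lambda+3\delta c_0(p)\lambda^{1-q}+4pr.\tag{5}$$

*Step 2: one exponential moment.* As $u\le1$, comparing power series term by term gives $e^{\pm uy}\le1\pm uy+u^2e^{|y|}$. Take $y=\gamma X_iX_j$. Then $|y|\le\gamma\max(X_i^2,X_j^2)$, and more precisely $|y|\le(\gamma X_i^2+\gamma X_j^2)/2$, so $Ee^{|y|}\le K$ by convexity and (3). Thus

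$$Ee^{\pm u\gamma X_iX_j}\le1\pm u\gamma\sigma_{ij}+Ku^2\le e^{\pm u\gamma\sigma_{ij}+Ku^2}.$$

With $t=\gamma nu$, independence gives $Ee^{\pm t(s_{ij}-\sigma_{ij})}\le e^{Knu^2}=p^K$. The variable $e^{tD}$ is the largest of these $2p^2$ exponentials, and $e^{t\lambda/2}=p^{\gamma M'/2}\ge p^{K+3}$. Therefore

$$Ee^{t(D-\lambda/2)}\le2/p.$$

Now $e^x$ dominates both $1(x>0)$ and $x_+$, and $t\lambda=\gamma M'\log p\ge8\log2>4$. So

$$P(r>0)\le2/p,\qquad E(4pr)\le8/t\le2\lambda.\tag{6}$$

*Step 3: conclusion.* The first two terms of (5) are $O(\rho)$. For the third, fix $\eta\in(0,1)$. If $p\ge2/\eta$, then $r=0$ with probability at least $1-\eta$. For the finitely many other $p$, we have $\rho\ge\min(1,c_0(p))\,u\ge c_\eta\lambda$ for some $c_\eta>0$. Markov's inequality then gives $4pr\le2\rho/(\eta c_\eta)$ with probability at least $1-\eta$. This proves (a).

If $\rho\to0$, then $\|\hat\Sigma^N-\Sigma\|\le\varepsilon_0/2$ with probability tending to one, uniformly. In that case $\lambda_{min}(\hat\Sigma^N)\ge\varepsilon_0/2$, and

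$$(\hat\Sigma^N)^{-1}-\Sigma^{-1}=(\hat\Sigma^N)^{-1}(\Sigma-\hat\Sigma^N)\Sigma^{-1}\tag{7}$$

has norm at most $2\varepsilon_0^{-2}\|\hat\Sigma^N-\Sigma\|$. This proves (b). ∎

Taking expectations in (5) gives a finite-sample risk bound with no further work.

**Corollary 1.** *Under the conditions of Proposition 1(a),*

$$E\|\hat\Sigma^N-\Sigma\|\le\tfrac12(1-\delta)p\lambda+3\delta c_0(p)\lambda^{1-q}+2\lambda.$$

### δ and the rate for the inverse

The remaining material concerns the scope of the statement and is not needed for the proof above.

The inverse claim of [5] cannot hold as printed: for $\delta=0$ and $p>n$, the estimator is singular. When $p>n$ and the thresholding target is consistent, we can say exactly which weights make the claim true.

**Proposition 2.** *Assume the conditions of Proposition 1(a), together with $p>n$ and $c_0(p)u^{1-q}\to0$. Suppose that, for each $n$, some $F$ satisfying (3) has its covariance in $\mathcal U_\tau(q,c_0(p),M,\varepsilon_0)$. Then $\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|=O_p(\rho)$ uniformly on this class if and only if $\liminf_n\delta pu>0$.*

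**Proof.** Write $\hat T=T(\hat\Sigma_{sam},\lambda)$. By Proposition 1(a) with $\delta=1$, we may work on the event $\|\hat T-\Sigma\|\le\varepsilon_0/2$, whose probability tends to one uniformly.

Suppose $\delta pu\ge c>0$ for large $n$. Since $\hat\Sigma_{sam}$ is positive semidefinite, $\lambda_{min}(\hat\Sigma^N)\ge\delta\varepsilon_0/2$. If $\delta\ge1/2$, the claim follows from (7) and Proposition 1(a). If $\delta<1/2$, then $pu\le2\rho$, and

$$\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|\le\frac{2}{\delta\varepsilon_0}+\frac1{\varepsilon_0}\le\frac{3pu}{c\,\varepsilon_0}\le\frac{6\rho}{c\,\varepsilon_0}.$$

Conversely, suppose $\delta pu\to0$ along a subsequence. Any admissible $F$ has $\sigma_{11}\ge\varepsilon_0$. This forces $M\ge\varepsilon_0$, $c_0(p)\ge\varepsilon_0^q$ and, by Jensen's inequality, $K\ge e^{\gamma\varepsilon_0}$. Hence independent symmetric coordinates with values $\pm\sqrt{\varepsilon_0}$ are admissible, and for them $\Sigma=\varepsilon_0I$.

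As $p>n$, there is a unit vector $v$ with $\hat\Sigma_{sam}v=0$. Then $\|\hat\Sigma^Nv\|=\delta\|\hat Tv\|\le2\delta\varepsilon_0$. So either $\hat\Sigma^N$ is singular, or

$$\|(\hat\Sigma^N)^{-1}-\Sigma^{-1}\|\ge\frac1{2\delta\varepsilon_0}-\frac1{\varepsilon_0}.$$

Since $pu\to\infty$ and $\rho\le pu+o(1)$, the ratio of this error to $\rho$ tends to infinity along the subsequence. ∎

In particular, when the target is consistent and $p>n$, the inverse claim holds for every fixed $\delta\in(0,1]$, even if $\rho$ diverges.

## EXAMPLES

- **Example 1: for a dense matrix, the inverse claim can fail for every $\delta$.** Let $p=2n$ and $X_j=\xi_0+\xi_j$, where the $\xi_j$ are independent symmetric signs. Then (3) holds with $K=e^{4\gamma}$, and $\Sigma=I+J\in\mathcal U_\tau(0,p,2,1)$, where $J$ is the all-ones matrix.

  For large $n$, (6) shows that every $s_{ij}\ge1-\lambda/2>\lambda$ with probability at least $1-2/p$. On this event, $\hat\Sigma^N=\hat\Sigma_{sam}$ for hard thresholding, and $\hat\Sigma^N=\hat\Sigma_{sam}-\delta\lambda J$ for soft thresholding. Both matrices have rank at most $n+1<p$.

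- **Example 2: the tail condition must be uniform.** Let $p=n$. Let the $X_j$ be independent, equal to $\pm j$ with probability $1/(2j^2)$ each, and zero otherwise. Every $X_j$ is bounded and $\Sigma=I$.

  With probability $(1-n^{-2})^n\to1$, the last coordinate vanishes in all observations, and then $\|\hat\Sigma^N-\Sigma\|\ge1$. Yet $\rho\to0$ for $\delta=1$, $q=0$ and $c_0(p)=1$.

## DISCUSSION AND SUMMARY

### What is simplified and what is not

- **Prerequisites.** The covariance bound uses the exponential series, convexity, Markov's inequality and the row-sum bound. Sub-exponential norms and Bernstein's inequality are not needed.
- **Structure.** The single inequality (5) replaces the splitting and counting of entries and the separate analysis of the sample and thresholded matrices.
- **Reach.** The same inequality settles growing $p$, bounded $p$ and the expected error. The last two required additional estimates in the earlier approach.
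- **Limitations.** The rate is not new, and the constants are not optimized. As in [5], the threshold is the theoretical one, so a cross-validated $\lambda$ is not covered. The inverse claim is proved under the conditions of Proposition 1(b) or Proposition 2, its unrestricted form being false.

### δ outside $[0,1]$

- Huang and Fryzlewicz observe that the best empirical weight may leave the unit interval. Proposition 1 holds for every real $\delta$ once $\delta$ and $1-\delta$ are replaced by their absolute values in the rate.
- Indeed, put $w=|\delta|+|1-\delta|$. The remainder in (5) becomes at most $4wpr$, while the rate is at least $w\min(1,c_0(p))u$. The factor $w$ cancels in Step 3.
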